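\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\operatorname{\mathbb E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[A Direct Proof for Spearman Spectra]{A direct proof of the limiting spectral law of Spearman matrices under scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
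\subjclass[2020]{60B20, 62H20}
\keywords{Spearman correlation matrices, scale mixtures, Mar\v{c}enko--Pastur law, leave-one-out method}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Bouchaud, Bousseyroux, Espana and Smerlak that, for scale-mixture data $x_t=\sigma_t\xi_t\in\R^N$ and $N/T\to q\in(0,\infty)$, the spectral distribution of the Spearman matrix tends almost surely to a generalized Mar\v{c}enko--Pastur law. The proof works on the matrix of ranks itself. Deleting one observation moves every other rank by at most one, and this gives both the concentration of the Stieltjes transform and the independence needed to compute its mean. No theorem of random matrix theory is assumed. The argument also proves the latent-variable extension of the theorem, without its non-degeneracy hypothesis.
\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a sample covariance matrix whose dimension $N$ is comparable to the sample size $T$ is described by the Mar\v{c}enko--Pastur law and its generalizations \cite{MP,SB}. A classical way to derive these laws is to remove one column from the data matrix and use its independence from the rest \cite{BZ,PP}. Yaskov \cite{Y1} gave a particularly short version of this argument. Columns with a fluctuating norm, such as elliptical vectors, are treated in \cite{EK,Xie}.

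For Spearman matrices, ranking makes the observations dependent. When the coordinates are independent, one can remove a coordinate instead \cite{BZ,DFH}. When they are not, the matrix of ranks has neither independent rows nor independent columns. Wu and Wang \cite{WW} overcame this by replacing all ranks with population scores, using the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and a perturbation bound for the L\'evy distance.

Bouchaud, Bousseyroux, Espana and Smerlak \cite{BBES} followed that route to find the limiting spectral distribution for scale mixtures. They compare the Spearman matrix with a matrix of empirical scores, and the latter with a matrix of population scores. They then condition on all the scales, standardize the entries, verify a Lindeberg condition, and invoke a triangular-array form of the generalized Mar\v{c}enko--Pastur theorem, taken from the proof of \cite[Theorem 4.3]{BS}. One can now also combine \cite[Theorem 2]{WW} with Xie's radial Mar\v{c}enko--Pastur theorem \cite[Theorem 2.5]{Xie}, after checking its condition on quadratic forms. Both routes need a comparison theorem for ranks and a separate limit theorem for covariance matrices.

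The present paper needs neither. We delete one observation from the sample and rank the others again. The remaining columns of the normalized rank matrix move by $O(T^{-1/2})$ in Hilbert--Schmidt norm, whatever the data, and become independent of the deleted observation. The column-removal argument therefore applies to the ranks themselves, and the only approximation of ranks that is left is the variance bound for a sample mean. Beyond elementary analysis and probability, we quote only McDiarmid's inequality.

Our contribution is this use of re-ranking; the other ingredients are known. The combination of the trace identity, exchangeability and the Sherman--Morrison formula follows \cite{Y1}. We run it on the negative real axis, a familiar device (see, e.g., \cite{Y2}) which makes the limiting equation monotone. Bounded differences were applied to spectral measures in \cite{EK,GL}, and the expression of ranks as sums of signs appears in \cite{Ho,WW}.

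Section \ref{sec:model} sets up the model and states the main theorem of \cite{BBES}, and Section \ref{sec:latent} states its latent-variable extension. Both are proved in Section \ref{sec:proofs}, beginning with the scale-mixture case. The Appendix proves three elementary lemmas and recalls McDiarmid's inequality.

\section{Scale-Mixture Model and Main Result}\label{sec:model}

\subsection{Scale-Mixture Model}
The data are $T\ge2$ vectors in dimension $N=N(T)$,
\[
x_t=\sigma_t(\xi_{t,1},\dots,\xi_{t,N})^\top,\qquad 1\le t\le T,
\]
subject to the following conditions:
\begin{enumerate}
\item[(i)] the scales $\sigma_t$ are i.i.d., distributed as a variable $\sigma>0$;
\item[(ii)] the $\xi_{t,n}$ are i.i.d., distributed as a real variable $\xi$ with the same law as $-\xi$;
\item[(iii)] the sequence of scales is independent of the array $(\xi_{t,n})$;
\item[(iv)] $\sigma\xi$ has a continuous distribution function $F$.
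\end{enumerate}
The samples for different values of $T$ may be coupled in any way.

\subsection{Spearman Correlation Matrix}
By (iv), the numbers $x_{1,n},\dots,x_{T,n}$ are almost surely distinct. If $x_{t,n}$ has rank $Q_{n,t}$ among them, it exceeds $Q_{n,t}-1$ of them and is exceeded by $T-Q_{n,t}$. The Spearman matrix is thus $R_N=ZZ^\top$, where
\begin{equation}\label{eq:Z}
Z_{n,t}=\frac{Q_{n,t}-\frac{T+1}2}{\sqrt{T(T^2-1)/12}}
=c_T\sum_{u=1}^T\sgn(x_{t,n}-x_{u,n}),
\qquad c_T=\sqrt{\frac{3}{T(T^2-1)}},
\end{equation}
and $\sgn0=0$. It is a correlation matrix, so $\Tr R_N=N$. On the null set where ties occur, we define $Z$ by the sum of signs.

\subsection{Main Theorem}
Let $\C^+$ and $\C^-$ be the open upper and lower half-planes, and let $F^{R_N}$ be the empirical distribution of the eigenvalues of $R_N$. The Stieltjes transform of a probability measure $\nu$ on $[0,\infty)$ is $m_\nu(z)=\int(z-x)^{-1}d\nu(x)$. It is holomorphic on $D=\C\setminus[0,\infty)$ and determines $\nu$. Put
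\[
g(x)=\sqrt3\,(2F(x)-1),\qquad s(r)=\E[g(r\xi)^2]\quad(r>0).
\]
The effective rank variance $s(\sigma)$ takes values in $[0,3]$, and we call its law $\mu_s$. By symmetry and continuity, $g$ is odd, so
\begin{equation}\label{eq:centered}
\E[g(r\xi)]=0\qquad(r>0).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.3]{BBES}}]\label{thm:main}
Under {\rm(i)--(iv)}, let $N/T\to q\in(0,\infty)$. There is a nonrandom probability measure $F_{q,\mu_s}$ on $[0,\infty)$ such that, almost surely, $F^{R_N}\to F_{q,\mu_s}$ weakly. The equation
\begin{equation}\label{eq:fixed}
z=\frac1{m(z)}+\int_{[0,3]}\frac{x}{1-qxm(z)}\,d\mu_s(x),\qquad z\in\C^+,
\end{equation}
has exactly one solution $m:\C^+\to\C^-$, namely the Stieltjes transform of $F_{q,\mu_s}$.
\end{theorem}

\begin{remark}
The statement in \cite{BBES} also assumes $s(\sigma)>0$ almost surely. We do not use this. It holds automatically, because $g(\sigma\xi)$ is uniform on $[-\sqrt3,\sqrt3]$ and hence almost surely nonzero.
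\end{remark}

\section{Latent-Variable Extension}\label{sec:latent}

More generally, let $x_{t,n}=H(L_t,\eps_{t,n})$ with $H:\R^d\times\R\to\R$ measurable. Here the $L_t$ are copies of a random vector $L$, the $\eps_{t,n}$ are copies of a real variable $\eps$, and all are independent. We require $H(L,\eps)$ to have a continuous distribution function $F$, and define $g$ from $F$ as before. Set
\[
\phi(l)=\E[g(H(l,\eps))],\qquad \psi(l)=\Var[g(H(l,\eps))]\in[0,3],
\]
and let $\mu_\psi$ be the law of $\psi(L)$.

\begin{theorem}\label{thm:latent}
In this model, if $N/T\to q\in(0,\infty)$, the conclusions of Theorem \ref{thm:main} hold with $\mu_\psi$ in place of $\mu_s$.
\end{theorem}

\begin{remark}
This is \cite[Theorem 4.1]{BBES} without the hypothesis that $\psi(L)>0$ almost surely. It allows, for example, a regime of positive probability in which all coordinates of an observation coincide.
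\end{remark}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:latent}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|M\|_{\HS}^2=\Tr MM^\top$. For $\lambda\ge1$ and a real matrix $M$, put
\[
G_M=(\lambda I+MM^\top)^{-1},\qquad h_T=h_T(\lambda)=\frac1N\Tr G_Z=\int\frac{dF^{R_N}(x)}{\lambda+x}.
\]
Note that $0\preceq G_M\preceq I$. The function
\[
\Phi(r)=\lambda r+\int\frac{xr}{1+qxr}\,d\mu_s(x),\qquad r\ge0,
\]
is continuous, vanishes at $0$, and increases with slope at least $1$. Hence $\Phi(r)=1$ has a unique solution $h(\lambda)>0$.

The proof has two steps. Proposition \ref{prop:delete} shows that $h_T-\E h_T\to0$ almost surely, and Proposition \ref{prop:mean} shows that $\E h_T\to h(\lambda)$. We first deduce the theorem from them.

Almost surely, $h_T(\lambda)\to h(\lambda)$ for every rational $\lambda\ge1$, and the measures $F^{R_N}$ on $[0,\infty)$ are tight because they have mean $1$. Every subsequential limit $\nu$ then satisfies $m_\nu(-\lambda)=-h(\lambda)$ for these $\lambda$. By the identity theorem, at most one probability measure on $[0,\infty)$ has this property. So $F^{R_N}$ converges almost surely to a nonrandom $\nu$. The function
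\begin{equation}\label{eq:K}
K(w)=\frac1w+\int\frac{x}{1-qxw}\,d\mu_s(x)
\end{equation}
is holomorphic on $D$. Also, $m_\nu$ maps $D$ into $D$, being nonreal off the real axis and negative on $(-\infty,0)$. The relation $\Phi(h(\lambda))=1$ says that $K(m_\nu(z))=z$ at $z=-\lambda$. By the identity theorem this holds on all of $D$, which gives \eqref{eq:fixed}. Finally, $m_\nu$ maps $\C^+$ into $\C^-$, and Lemma \ref{lem:unique} excludes any other solution.

\medskip
For the two propositions, write $Z=[A\ \ y]$, where $y$ is the last column. Let $B$ be the $N\times(T-1)$ matrix obtained by ranking without $x_T$, with the same constant $c_T$:
\[
B_{n,t}=c_T\sum_{u=1}^{T-1}\sgn(x_{t,n}-x_{u,n}),\qquad t<T.
\]
It depends only on $x_1,\dots,x_{T-1}$. Note also that permuting the observations permutes the columns of $Z$ and leaves $G_Z$ unchanged.

\begin{proposition}\label{prop:delete}
For all values of the observations,
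\begin{equation}\label{eq:delete}
\|G_A-G_B\|_{\HS}\le\frac{\sqrt{3N}}T,
\qquad
\Bigl|h_T-\frac1N\Tr G_B\Bigr|\le\delta_T:=\frac1N+\frac{\sqrt3}T.
\end{equation}
Moreover, $h_T-\E h_T\to0$ almost surely and in $L^1$.
\end{proposition}

\begin{proof}
Each entry of $A-B$ is $c_T$ times a single sign, so
\[
\|A-B\|_{\HS}^2\le N(T-1)c_T^2\le 3N/T^2.
\]
Lemma \ref{lem:resolvent}(a) gives the first bound. By Cauchy--Schwarz, $|\Tr G_A-\Tr G_B|\le\sqrt3N/T$, and by Lemma \ref{lem:resolvent}(b), $|\Tr G_Z-\Tr G_A|\le1$. This gives the second bound.

Since $B$ does not involve $x_T$, changing $x_T$ changes $h_T$ by at most $2\delta_T$. By symmetry the same holds for every $x_t$. The observations are independent, so Lemma \ref{lem:mcd} yields
\[
\P(|h_T-\E h_T|\ge\eta)\le2\exp\Bigl(-\frac{\eta^2}{2T\delta_T^2}\Bigr),\qquad\eta>0.
\]
As $T\delta_T^2=O(1/T)$, the Borel--Cantelli lemma gives almost sure convergence. Convergence in $L^1$ follows because $0\le h_T\le1$.
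\end{proof}

\begin{proposition}\label{prop:mean}
For every $\lambda\ge1$, we have $\E h_T\to h(\lambda)$.
\end{proposition}

\begin{proof}
Put $a=y^\top G_Ay\ge0$. Taking the trace of $I=G_Z(\lambda I+ZZ^\top)$ gives
\[
N=\lambda\Tr G_Z+\sum_{t=1}^T Z_t^\top G_ZZ_t,
\]
where the $Z_t$ are the columns of $Z$. The $T$ summands have the same law, and the last equals $a/(1+a)$ by Lemma \ref{lem:resolvent}(b). Thus
\begin{equation}\label{eq:trace}
1=\lambda\E h_T+\frac TN\,\E\frac a{1+a}.
\end{equation}

To evaluate $a$, let $v=(g(x_{T,n}))_{n\le N}$ and $S=s(\sigma_T)$. By \eqref{eq:Z},
\[
\sqrt T\,y_n=\sqrt{\frac{T-1}{T+1}}\cdot\frac1{T-1}\sum_{u<T}\sqrt3\,\sgn(x_{T,n}-x_{u,n}).
\]
Given $x_T$, the summands are i.i.d., bounded by $\sqrt3$, and have mean $v_n$. Their average has conditional variance at most $3/(T-1)$, and the prefactor is $1+O(1/T)$. Summing over $n$, we get
\begin{equation}\label{eq:column}
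\E\bigl\|y-v/\sqrt T\bigr\|^2=O(1/T),
\qquad \|y\|,\ \|v/\sqrt T\|\le\sqrt{3N/T}.
\end{equation}
Write $X\approx Y$ to mean $\E|X-Y|\to0$. Then
\begin{equation}\label{eq:chain}
a\;\approx\;y^\top G_By\;\approx\;\frac1T\,v^\top G_Bv\;\approx\;\frac ST\Tr G_B\;\approx\;qS\,\E h_T.
\end{equation}
The first step uses the first bound in \eqref{eq:delete} and $\|y\|=O(1)$. The second uses \eqref{eq:column} and $\|G_B\|\le1$. For the third, condition on $x_1,\dots,x_{T-1}$ and $\sigma_T$. Then $G_B$ is fixed, while the $v_n$ are independent, centered by \eqref{eq:centered}, and of variance $S$. By Lemma \ref{lem:quadratic}, the mean square error is at most $18N/T^2$. The last step uses Proposition \ref{prop:delete}, $S\le3$ and $N/T\to q$.

The function $r\mapsto r/(1+r)$ is bounded and $1$-Lipschitz on $[0,\infty)$. Substituting \eqref{eq:chain} in \eqref{eq:trace} therefore gives $\Phi(\E h_T)\to1$. Since $\Phi$ has slope at least $1$,
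\[
|\E h_T-h(\lambda)|\le|\Phi(\E h_T)-1|\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:latent}}
Replace $\mu_s$ by $\mu_\psi$, and put $S=\psi(L_T)$. The only new feature is that $v$ has conditional mean $\phi(L_T)\one$, where $\one=(1,\dots,1)^\top$. We remove it with the orthogonal projection $P=I-\one\one^\top/N$.

Run the proofs of the two propositions with $PZ,PA,PB,Py,Pv$ in place of $Z,A,B,y,v$. Since $P$ is deterministic and $\|P\|\le1$, only the third step of \eqref{eq:chain} needs a new justification. We have $Pv=P\bar v$ for $\bar v=v-\phi(L_T)\one$. Given $x_1,\dots,x_{T-1}$ and $L_T$, the entries of $\bar v$ are independent, centered, of variance $S$, and bounded by $2\sqrt3$. Lemma \ref{lem:quadratic} with $M=PG_{PB}P$ gives
\[
\frac1T(Pv)^\top G_{PB}(Pv)\approx\frac ST\Tr(PG_{PB}P)\approx\frac ST\Tr G_{PB},
\]
because the two traces differ by $\one^\top G_{PB}\one/N\le1$. Hence $N^{-1}\Tr G_{PZ}\to h(\lambda)$ almost surely.

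To return to $Z$, note that $\Tr G_M-\Tr G_{M^\top}=(N-T)/\lambda$ for every $N\times T$ matrix $M$, and that $Z^\top Z=(Z^\top P)(Z^\top P)^\top+pp^\top$ with $p=Z^\top\one/\sqrt N$. By Lemma \ref{lem:resolvent}(b),
\[
|\Tr G_Z-\Tr G_{PZ}|=|\Tr G_{Z^\top}-\Tr G_{Z^\top P}|\le1.
\]
So $h_T(\lambda)\to h(\lambda)$ almost surely, and the conclusion follows as for Theorem \ref{thm:main}.\qed

\section{Appendix}

\subsection{Useful Lemmas}
The following facts are standard. The argument for Lemma \ref{lem:unique} is the usual one; see \cite{SB} or \cite[Proposition 2.2]{Xie}.

\begin{lemma}\label{lem:resolvent}
Let $\lambda\ge1$, let $A,B$ be real matrices of the same size, and let $Z=[A\ \ y]$ for a real vector $y$. Put $a=y^\top G_Ay$. Then
\begin{enumerate}
\item[(a)] $\|G_A-G_B\|_{\HS}\le\|A-B\|_{\HS}$;
\item[(b)] $y^\top G_Zy=a/(1+a)$ and $0\le\Tr G_A-\Tr G_Z\le1$.
\end{enumerate}
\end{lemma}

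\begin{proof}
The singular values of $G_AA$ and $B^\top G_B$ have the form $\tau/(\lambda+\tau^2)\le1/2$. So (a) follows from
\[
G_A-G_B=G_A(B-A)B^\top G_B+G_AA(B-A)^\top G_B.
\]
Part (b) follows from the Sherman--Morrison formula $G_Z=G_A-G_Ayy^\top G_A/(1+a)$ and from $0\le y^\top G_A^2y\le a$.
\end{proof}

\begin{lemma}\label{lem:quadratic}
Let $v_1,\dots,v_N$ be independent and centered, with variance $S$ and $|v_n|\le b$. For every deterministic real symmetric matrix $M$,
\[
\E(v^\top Mv-S\Tr M)^2\le2b^4\|M\|_{\HS}^2.
\]
\end{lemma}

\begin{proof}
We have $v^\top Mv-S\Tr M=\sum_nM_{nn}(v_n^2-S)+2\sum_{n<k}M_{nk}v_nv_k$. The variables $v_n^2-S$ and $v_nv_k$ $(n<k)$ are pairwise orthogonal in $L^2$, with second moments at most $b^4$.
\end{proof}

\begin{lemma}\label{lem:unique}
Define $K$ by \eqref{eq:K}, with any probability measure $\mu$ on $[0,3]$ in place of $\mu_s$. For each $z\in\C^+$, at most one $w\in\C^-$ satisfies $K(w)=z$.
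\end{lemma}

\begin{proof}
With $f_w(x)=xw/(1-qxw)$, subtraction gives
\[
K(w)-K(w')=\Bigl(\frac1w-\frac1{w'}\Bigr)\Bigl(1-q\int f_wf_{w'}\,d\mu\Bigr),\qquad w,w'\in D.
\]
If $w\in\C^-$ is a solution, then $\Im K(w)$ and $\Im(1/w)$ are positive, so taking $w'=\bar w$ shows that $q\int|f_w|^2d\mu<1$. For two solutions $w,w'\in\C^-$, the second factor is then nonzero by Cauchy--Schwarz. Hence $w=w'$.
\end{proof}

\begin{lemma}[McDiarmid \cite{McD}]\label{lem:mcd}
Let $X_1,\dots,X_T$ be independent, and let $f$ be a real measurable function that changes by at most $\gamma$ when any one of its $T$ arguments is changed. Then $Y=f(X_1,\dots,X_T)$ satisfies
\[
\P(|Y-\E Y|\ge\eta)\le2\exp\Bigl(-\frac{2\eta^2}{T\gamma^2}\Bigr),\qquad\eta>0.
\]
\end{lemma}

\end{document}
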